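\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{One Tree for All Clusters:\\ Robust Hierarchical Clustering without Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchy is meant to display all the clusters of a data set at once. Known robustness guarantees, however, typically assume that the whole data set is well structured and that the noise level is known. In this paper we remove both requirements. We give a deterministic polynomial time agglomerative algorithm with no parameters. For every nonnegative similarity function, it outputs one tree in which \emph{every} set $C$ of points differs from some node in $O(\delta(C)/\lambda(C))$ points. Here $\delta(C)$ is the total similarity leaving $C$ and $\lambda(C)$ is the spectral gap inside $C$. The bound is optimal up to an absolute constant, and it does not depend on the rest of the data. The main tool is a semidefinite relaxation that remains exact under adversarial noise. As a consequence, a minimum balanced cut can be computed exactly in polynomial time whenever some near-bisection has conductance at most a small constant times the third Laplacian eigenvalue. We also extend the algorithm to a noisy version of max stability, answering a question of Balcan, Liang and Gupta.
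\end{abstract}

\section{Introduction}

Data in biology, vision and the social sciences often has groups at many scales, and one rarely knows in advance which scale will matter. This is the reason for computing a hierarchy. One hopes that every group that stands out in the data will appear as a node, whatever its size or density. Single, average and complete linkage can fail to deliver this after very small changes to the input.

\citet{BBV08} introduced a model in which the hope can be made precise: an algorithm succeeds if the target clustering is close to a pruning of its tree. In this model \citet{BLG14} gave a robust agglomerative algorithm for the good neighborhood property. That property says that, apart from some bad points, each point of a cluster $C$ has almost all of its $|C|$ nearest neighbors in $C$. So every cluster must look like a ball from nearly all of its members, which rules out sparse similarity graphs and elongated clusters. Their algorithm must also be told the noise level. They asked whether this tuning can be avoided. They also asked whether one can handle noisy versions of max stability and average stability, the properties behind single and average linkage.

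There is a more basic question behind these. Suppose we assume nothing about the data. Some sets of points will be much better connected inside than to the outside. They may be nested to any depth, they may overlap a little, and most of the data may belong to none of them. Is there one tree that contains all of these sets, each up to an error that depends only on its own noise? Can this tree be found efficiently? We show that the answer to both questions is yes.

\subsection{Our Results}

To each set $C$ we attach a number $a(C)$, its \emph{ambiguity}. Roughly, this is the number of points that can be split off $C$ for the price of cutting $C$ away from the rest of the data. It satisfies $a(C)\le\delta(C)/\lambda(C)$.

Our main result is Theorem~\ref{thm:main}. It gives a polynomial time algorithm that takes only the similarity function and outputs a tree with the following guarantee. For every set $C$ and every $\eta\in(0,1]$, some node $N$ (or the empty set) satisfies
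\[
|N\sd C|=O(a(C)/\eta)\qquad\text{and}\qquad \delta(N)\le(1+\eta)\,\delta(C).
\]
The constant is absolute. In particular it does not depend on the number of points, the number of clusters, their sizes or the depth of the tree. Points may carry masses. If the masses are the degrees, the relative error is at most a constant times the conductance of $C$ divided by its inner spectral gap. The tree also has no spurious nodes. In every internal node below the root, every minority of the points is more attached to the rest of the node than to the outside.

The main difficulty is that an error made in one merge is inherited by all later merges. Losing even a factor $1+\epsilon$ per level is too much. We avoid any such loss by solving a cut problem with a size constraint \emph{exactly} at each merge (Lemma~\ref{lem:exact}). The optimum is in general not the cluster $C$, and nothing is assumed about individual points. Nevertheless a semidefinite relaxation finds it.

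This exactness has a consequence for graph partitioning. Suppose that a graph has a near-bisection of conductance less than $c\lambda_3$, where $c$ is an absolute constant and $\lambda_3$ is the third eigenvalue of the normalized Laplacian. Then a minimum $1/3$-balanced cut can be found exactly in polynomial time (Theorem~\ref{thm:cut}).

Finally we consider bad points with arbitrary similarities. Suppose that a cluster $C$ satisfies max stability once $\nu|C|$ bad points are removed, and that the links holding it together have vertex expansion $\rho$. Given only $\rho$, our algorithm recovers every such cluster with relative error $O(\nu\sqrt{\log n}/\rho)$, where $n$ is the number of points. The error is $O(\nu/\rho)$ when the expansion is spectral (Theorem~\ref{thm:max}). We show that the parameter $\rho$ cannot be avoided here. We also treat a noisy form of average stability with a multiplicative margin (Theorem~\ref{thm:avg}).

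\subsection{Related Work}

The closest work in the tree model is that of \citet{BBV08} and \citet{BLG14}. From the latter we take the plan of growing blobs and merging them by a vote. Robust variants of single linkage have been analyzed for samples from a distribution \citep{CD10,KPR22}. We make no distributional assumption.

Judging a cluster by its inner and outer connectivity goes back to \citet{KVV04}; see also \citet{OT14}. Much is known when the entire graph splits into $k$ clusters with an eigenvalue gap \citep{PSZ17}. For that case \citet{Sinop16} and \citet{MS22} give guarantees under a gap independent of $k$, and \citet{MS21} approximate Dasgupta's cost. Sublinear time algorithms for a flat family of clusters in noise have appeared recently \citep{Sub26}. For a single cluster in an arbitrary graph, \citet{ZLM13} and \citet{OZ14} give local algorithms. They need the conductance to be below the inverse mixing time, which costs a logarithmic factor in terms of the spectral gap. \citet{MMV12} give constant factor bicriteria approximations for graphs with a planted spectral expander. We know of no earlier result that places all the clusters of an arbitrary graph in one tree with constant loss. The hierarchies of \citet{Racke02} and \citet{GRST21} apply to all graphs, but they approximate cut values and lose at least logarithmic factors.

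Minimum bisections can be found exactly in random and semi-random models \citep{Boppana87,FK01,CO06}. Exact results in deterministic models use perturbation stability \citep{BL12,MMV14} or a bound on the outside degree of every vertex \citep{LS20}. These conditions can be destroyed by changing the edges at one vertex. Under an eigenvalue condition like ours, the previous results known to us are approximation schemes \citep{GS13,AGS13}, which also cover higher eigenvalues.

Several of our tools are borrowed. Our first step is a crude semidefinite program with its local exchange argument \citep{KMM11,MMV12}. The constraint in our second program is a spreading constraint as in \citet{BFK14}. Improving a rough cluster by a cut computation is an idea used by \citet{AL08} and \citet{SW19}. Our invariant on blobs resembles the simultaneous expansion used by \citet{LRW25}. Uncrossing minimal cuts into a tree is classical, both for minimal groups \citep{LS69} and for tangles \citep{RS91}. Tangles have been related to hierarchical clustering \citep{Fluck22}, but the general algorithm for computing them takes time exponential in the cut size \citep{GS16}. The new ingredients here are the exact rounding of Lemma~\ref{lem:exact} and its use to merge without loss in Lemma~\ref{lem:blobs}.

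\subsection{Structure of the Paper}

Section~\ref{sec:setup} gives the model, the properties and two lower bounds. Section~\ref{sec:alg} presents the algorithm and a general guarantee for it. Section~\ref{sec:free} derives the parameter-free theorem and the result on balanced cuts. Section~\ref{sec:stab} treats the noisy stability properties, and Section~\ref{sec:dis} lists open questions.

\section{Definitions and Formal Setup}\label{sec:setup}

We have a set $S$ of $n$ points and a symmetric similarity function $K\ge0$ on pairs of distinct points. Each point has a mass $\mu(x)>0$, and $\mu_{\min}$ is the smallest mass. The reader may take $\mu\equiv1$. All input numbers are rational. For disjoint sets let $w(X,Y)=\sum_{x\in X,y\in Y}K(x,y)$, and let $\delta(X)=w(X,S\setminus X)$.

A \emph{hierarchy} $T$ is a family of nonempty subsets of $S$, called nodes. It contains $S$ and all singletons, and any two nodes are nested or disjoint. A \emph{pruning} is a partition of $S$ into nodes. To compare a pruning with a target clustering $C_1,\dots,C_k$, we match parts to clusters one-to-one in the best way. The \emph{error} is the fraction of the mass that is not in the part matched to its own cluster. Unmatched parts count as errors. It is enough to approximate the clusters one at a time.

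\begin{fact}\label{fact:prune}
If $N_1,\dots,N_k\in T\cup\{\emptyset\}$, then some pruning has error at most $\sum_i\mu(N_i\sd C_i)/\mu(S)$.
\end{fact}
\begin{proof}
Keep the maximal nonempty sets $N_i$, with one index for each, and complete them to a pruning. A misclassified point of $C_i$ lies in $C_i\setminus N_i$, or in $N_j\setminus C_j$ for a kept index $j$.
\end{proof}

\subsection{Properties of the Similarity Function}

We measure how well a set holds together with the standard semidefinite relaxation of cuts. A \emph{soft cut} on a finite set $V$ is a function $d:V\times V\to[0,1]$ that satisfies the triangle inequality and has the form $d(x,y)=\|u_x-u_y\|^2$ for some vectors $u_x$. We identify a set $Y\subseteq V$ with the soft cut that is $1$ on the pairs separated by $Y$ and $0$ elsewhere. If $d$ is a soft cut, then so is $d(\pi(\cdot),\pi(\cdot))$ for any map $\pi$. A nonnegative combination of soft cuts is a soft cut if its values are at most $1$. Define
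\[
\cost(d)=\sum_{\{x,y\}}K(x,y)\,d(x,y),\qquad
\var_C(d)=\frac1{2\mu(C)}\sum_{x\in C}\sum_{y\in C}\mu(x)\mu(y)\,d(x,y).
\]
Equivalently, $\var_C(d)=\sum_{x\in C}\mu(x)\|u_x-\bar u_C\|^2$, where $\bar u_C$ is the weighted mean over $C$. For a set $Y$ we have $\cost(Y)=\delta(Y)$ and $\var_C(Y)=\mu(C\cap Y)\mu(C\setminus Y)/\mu(C)$. Hence
\begin{equation}\label{eq:side}
\var_C(Y)\le\min\{\mu(C\cap Y),\mu(C\setminus Y)\}\le2\var_C(Y).
\end{equation}

\begin{definition}
The \textbf{ambiguity} of a nonempty set $C\subseteq S$ is
\[
a(C)=\max\{\var_C(d):\ d\text{ is a soft cut on $S$ with }\cost(d)\le\delta(C)\}.
\]
\end{definition}

The inner spectral gap $\lambda(C)$ is the largest $\lambda$ such that
\[
\sum_{\{x,y\}\subseteq C}K(x,y)(f(x)-f(y))^2\ge\lambda\sum_{x\in C}\mu(x)f(x)^2
\quad\text{whenever}\quad\sum_{x\in C}\mu(x)f(x)=0 .
\]

\begin{fact}\label{fact:var}
For sets $A,C$ of positive mass, $\var_A(d)\le\var_C(d)+\mu(A\setminus C)$. For every nonempty $G\subseteq C$ with $\lambda(G)>0$, we have $a(C)\le\delta(C)/\lambda(G)+\mu(C\setminus G)$.
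\end{fact}
\begin{proof}
We have $\var_A(d)\le\sum_{x\in A}\mu(x)\|u_x-\bar u_C\|^2$, and $\|u_x-\bar u_C\|^2\le1$ by convexity. This gives the first claim. Applying the definition of $\lambda(G)$ to each coordinate gives $\var_G(d)\le\cost(d)/\lambda(G)$. The second claim now follows from the first.
\end{proof}

For example, take two groups of $n/2$ points with unit masses and similarity $1/2$ inside each group. Across the groups let the similarity be $0$, except on a perfect matching where it is $1$. The standard linkage algorithms merge the matched pairs first and lose both groups \citep{BLG14}. Yet each group has ambiguity at most $2$. For a sparse example, let $C$ induce a bounded degree expander with $\epsilon|C|$ edges leaving it. Then $a(C)=O(\epsilon|C|)$, wherever those edges go.

To handle bad points we need a more general notion of cut. A \emph{network} $H$ is a hypergraph with weights $w_e\ge0$ on a vertex set $V\supseteq S$. The vertices in $V\setminus S$ have mass $0$. Let $\delta_H(X)$ be the weight of the hyperedges that meet both $X$ and $V\setminus X$. Let $\cost_H(d)=\sum_ew_e\diam_d(e)$, where $\diam_d(e)=\max_{x,y\in e}d(x,y)$. The function $\delta_H$ is symmetric and submodular, so
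\begin{equation}\label{eq:posi}
\delta_H(X\setminus Y)+\delta_H(Y\setminus X)\le\delta_H(X)+\delta_H(Y).
\end{equation}
Networks $H_1,\dots,H_L$ on the same vertex set are \emph{increasing} if $\delta_{H_j}(X)\le\delta_{H_{j+1}}(X)$ for all $j$ and $X$.

\begin{property}\label{prop:coh}
A set $C\subseteq V$ of positive mass is \textbf{$b$-cohesive} in $H$ if $\delta_H(C)\le b$ and $\var_C(d)\le\cost_H(d)+b$ for every soft cut $d$ on $V$.
\end{property}

The next two properties are stated for unit masses. Given a threshold $\tau$, a \emph{link} is a pair of points with similarity at least $\tau$.

\begin{property}\label{prop:max}
A set $C\subseteq S$ satisfies \textbf{$(\rho,\nu)$-max stability} if there are a threshold $\tau$ and a set $B\subseteq S$ of at most $\nu|C|$ bad points such that, with $G=C\setminus B$:
\begin{itemize}
\item every link leaving $G$ ends in $B$;
\item for every $A\subseteq G$ there are at least $\rho\min\{|A|,|G\setminus A|\}$ disjoint links between $A$ and $G\setminus A$.
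\end{itemize}
\end{property}

Different clusters may use different thresholds and different bad sets. For $\nu=0$ and $\rho=1/n$, the property says that $C$ is a connected component of the links at some threshold. This is the max stability property of \citet{BBV08}, which characterizes the success of single linkage.

\begin{property}\label{prop:avg}
Let $\bar K(X,Y)=w(X,Y)/(|X||Y|)$. A set $C\subsetneq S$ satisfies \textbf{$\nu$-average stability} if every $A\subseteq C$ with $|A|>\nu|C|$ and $|C\setminus A|>\nu|C|$ has
\[
\nu\,\bar K(A,C\setminus A)>\frac n{|C|}\,\bar K(C,S\setminus C).
\]
\end{property}

This property is incomparable with noise-free average stability. It asks for a margin, but it ignores small subsets and constrains the outside similarities only through their overall average.

\subsection{No Hierarchy Can Do Better}

We use unit masses in this subsection. Any two members $N,N'$ of $T\cup\{\emptyset\}$ are nested or disjoint. So for any sets $C,C'$,
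\begin{equation}\label{eq:cross}
|N\sd C|+|N'\sd C'|\ge\min\{|C\cap C'|,\ |C\setminus C'|,\ |C'\setminus C|\}.
\end{equation}

\begin{fact}\label{fact:lb}
For all integers $1\le b\le n/3$ there is a similarity function with two sets $C$ satisfying $\delta(C)/\lambda(C)=b$, such that every hierarchy misses one of them by at least $b/2$ points.
\end{fact}
\begin{proof}
Let $K\equiv1$ and take the complements of two disjoint sets of size $b$. Each has $\delta=b(n-b)$ and $\lambda=n-b$. Now apply~\eqref{eq:cross}.
\end{proof}

Thus an error proportional to the ambiguity is unavoidable. The next fact shows that one tree cannot serve all values of $\rho$ in Property~\ref{prop:max}.

\begin{fact}\label{fact:rho}
For $n$ divisible by $4$ there is a similarity function with a $(1/n,0)$-max stable set and a $(1,4/n)$-max stable set, such that every hierarchy misses one of them by at least $n/8$ points.
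\end{fact}
\begin{proof}
Take four equal groups $Q_1,\dots,Q_4$. Give similarity $1$ to all pairs inside a group, to one pair between $Q_1$ and $Q_2$, and to one pair between $Q_3$ and $Q_4$. Give similarity $1/2$ to all pairs between $Q_1$ and $Q_3$ and between $Q_2$ and $Q_4$. All other similarities are $0$. Then $Q_1\cup Q_2$ is a component at threshold $1$. At threshold $1/2$, the set $Q_1\cup Q_3$ is a clique with two outgoing links. Apply~\eqref{eq:cross} to these two sets.
\end{proof}

\section{Robust Core Linkage}\label{sec:alg}

The algorithm goes through an increasing sequence of networks and maintains a partition of $S$ into \emph{blobs}. In each network it first finds rough candidates for clusters, called seeds. It then sharpens each seed into a core. Finally it merges the blobs that lie mostly in the core. We drop the subscript $H$ when the network is clear.

Seeds come from the following program, which has a size parameter $s$:
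\begin{equation}\label{eq:seed}
\begin{aligned}
&\text{minimize }\cost(d)\text{ over soft cuts $d$ on $V$ with $(1-d(x,y))_{x,y}$ positive semidefinite,}\\
&\text{subject to }\textstyle\sum_{y}\mu(y)(1-d(x,y))\le s\quad\text{for all $x\in S$ with $\mu(x)<s$.}
\end{aligned}
\end{equation}
The \emph{defect} of a nonempty set $A\subseteq S$ is the maximum of $\var_A(d)-\cost(d)$ over soft cuts $d$ on $V$.

Given a seed $A$ and a price $h>0$, call a set $X\subseteq V$ \emph{admissible} if $\mu(X\cap A)\ge\mu(A)/3$. We want an admissible set that minimizes
\[
\Phi(X)=\delta(X)+h\,\mu(X).
\]
To relax this problem, add a new point $o$ that stands for the inside of $X$. For a soft cut $d$ on $V\cup\{o\}$, put $p_x=d(x,o)$ and $q_{xz}=(p_x+p_z-d(x,z))/2$. The relaxation is
\begin{equation}\label{eq:core}
\begin{aligned}
&\text{minimize }\textstyle\cost(d)+h\sum_x\mu(x)(1-p_x)\text{ over soft cuts $d$ on $V\cup\{o\}$,}\\
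&\text{subject to }\textstyle\sum_{z\in A}\mu(z)\,q_{xz}\le p_x\,\mu(A)/24\quad\text{for all }x\in A.
\end{aligned}
\end{equation}
Solving a program means finding a feasible solution within an additive $\xi$ of the optimum. Here $\xi$ is a small number of polynomial bit length, fixed in Appendix~\ref{app:impl}. Throughout, $h_0=1/2000$.

\begin{algorithm}[H]
\caption{Robust Core Linkage}\label{alg:rcl}
\textbf{Input:} increasing networks $H_1,\dots,H_L$ and masses $\mu$.

\smallskip
Start with every point of $S$ in its own blob. For $j=1,\dots,L$, do the following in $H_j$.
\begin{description}
\item[Step 1 (seeds).] For $s=1.001^i\mu_{\min}$, $i=1,2,\dots$, up to the first value above $\mu(S)$, solve~\eqref{eq:seed}. For each solution $d$ and each $x\in S$, form the seed $A=\{y\in S:d(x,y)\le1/2\}$.
\item[Step 2 (test).] Keep a seed $A$ if its computed defect is at most $\mu(A)/200$. Give the kept seeds distinct prices $h\in(h_0,2h_0]$. Run Steps 3 and 4 on each of them, in decreasing order of price.
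\item[Step 3 (core).] Solve~\eqref{eq:core}. Among the admissible sets $X_r=\{x\in V:p_x\le r\}$ with $0\le r\le1$, let $N$ minimize $\Phi$. If $\Phi(N)\le\frac54h\mu(A)$, call $N$ a \emph{core}.
\item[Step 4 (merge).] If $N$ is a core, merge all blobs that have more than half of their mass in $N$.
\end{description}
\textbf{Output:} the hierarchy $T$ consisting of $S$ and all blobs that ever occurred.
\end{algorithm}

The general guarantee is as follows.

\begin{theorem}\label{thm:general}
Algorithm~\ref{alg:rcl} runs in deterministic polynomial time. For every $b\ge0$ and every set $C$ that is $b$-cohesive in at least one of the networks, some $M\in T\cup\{\emptyset\}$ satisfies $\mu(M\sd C)\le10^4\,b$.
\end{theorem}

Section~\ref{sec:intuition} explains the ideas, and Section~\ref{sec:proof} contains the proof.

\subsection{Intuition of the Algorithm}\label{sec:intuition}

Program~\eqref{eq:seed} asks for a soft partition of all the data into pieces of mass at most $s$. Its value may be huge, because most of the data may have no structure. However, it always has the option of making $C$ one piece, at an extra cost of $\delta(C)$. So it spends at most $\delta(C)$ inside $C$, and this is too little to break $C$. We get a seed that agrees with $C$ on more than $99\%$ of the mass.

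Merging the seeds directly would not work. A large cluster with almost no noise may border many small noisy clusters, and it would inherit all of their errors. We therefore maintain an invariant: any cut that breaks mass $m$ off the current blobs costs at least $h_0m$. A cheap cut is then close to a union of blobs. To keep the same constant $h_0$ through arbitrarily many merges, we merge only along sets that no minority can leave at a profit. The exact minimizers of $\Phi$ are such sets.

It remains to see why~\eqref{eq:core} finds an exact minimizer. Rounding at a random radius $r$ loses nothing in expectation. The trouble is that radii below some value $R$ give sets that are not admissible. Discarding the radii below $3R$ loses $O(Rh\mu(A))$. On the other hand, the rounding then does not pay for anything that $d$ spends near $o$. The constraint in~\eqref{eq:core} forces $A$ to be spread out at scale $R$, and $A$ is hard to break, so $d$ spends $\Omega(R\mu(A))$ there. Both quantities are linear in $R$. For small $h$ the saving exceeds the loss, however small $R$ is.

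\subsection{Correctness under the Cohesion Property}\label{sec:proof}

We first show that every cohesive set has a good seed.

\begin{lemma}\label{lem:seed}
Let $C$ be $b$-cohesive in the current network, with $b\le10^{-4}\mu(C)$. Then some kept seed $A$ has $\mu(C\setminus A)\le0.002\mu(C)$ and $\mu(A\setminus C)\le0.004\mu(C)$.
\end{lemma}
\begin{proof}
Take the value of $s$ with $\mu(C)<s\le1.001\mu(C)$, and let $d$ be the solution found. Define $d'$ to be $0$ inside $C$, equal to $d$ outside $C$, and $1$ between $C$ and its complement. The matrix $1-d'$ is block diagonal with positive semidefinite blocks. The triangle inequality holds because $d\le1$. The sum in~\eqref{eq:seed} equals $\mu(C)$ for $x\in C$ and does not increase for $x\notin C$. So $d'$ is feasible.

Let $I$ be the part of $\cost(d)$ that comes from hyperedges contained in $C$. Then $\cost(d')\le\cost(d)-I+\delta(C)$, so $I\le b+\xi$. Now map all of $V\setminus C$ to one vertex of $C$. This turns $d$ into a soft cut of cost at most $I+\delta(C)$ with the same variance on $C$. By cohesion,
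\[
\var_C(d)\le3b+\xi\le0.0004\mu(C).
\]
By averaging, some $x\in C\cap S$ has $\sum_{y\in C}\mu(y)d(x,y)\le0.0008\mu(C)$. Let $A$ be its seed. Markov's inequality gives $\mu(C\setminus A)\le0.0016\mu(C)$. The constraint at $x$ gives
\[
\tfrac12\mu(A\setminus C)\le\sum_{y\notin C}\mu(y)(1-d(x,y))\le s-\mu(C)+0.0008\mu(C)\le0.0018\mu(C).
\]
By Fact~\ref{fact:var}, the defect of $A$ is at most $b+\mu(A\setminus C)\le0.0037\mu(C)\le\mu(A)/200$. So $A$ is kept.
\end{proof}

Every kept seed has true defect at most $\mu(A)/200+\xi\le\mu(A)/100$. The next lemma is the key step.

\begin{lemma}\label{lem:exact}
Let $A$ have mass $m$ and defect at most $m/100$, and let $0<h\le1/1000$. Let $\Phi^*$ be the minimum of $\Phi$ over all admissible sets, and suppose that $\Phi^*\le\frac54hm$. Then:\\
(1) Every minimizer $X$ has $\mu(A\setminus X)<m/24$.\\
(2) The set $N$ found in Step 3 is a minimizer.
\end{lemma}
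\begin{proof}
We have $\delta(X)\le\Phi^*\le m/800$. Since $X$ is admissible,
\[
\mu(A\setminus X)\le3\var_A(X)\le3\Big(\frac m{800}+\frac m{100}\Big)<\frac m{24}.
\]
This proves Claim (1).

For the soft cut of $X\cup\{o\}$, the number $p_x$ indicates that $x\notin X$, and $q_{xz}$ indicates that both $x,z\notin X$. By Claim (1) this soft cut is feasible for~\eqref{eq:core}, and its value is $\Phi^*$. So the solution $d$ found in Step 3 has value at most $\Phi^*+\xi$.

Let $R\in[0,1]$ be the smallest radius for which $X_R$ is admissible. Call a hyperedge \emph{near} if it contains a vertex with $p_x\le2R$, and put
\[
Q=\sum_{e\text{ near}}w_e\min\{\diam_d(e),R\}.
\]
We show that $Q$ is large, and then that the rounding saves $Q$.

\medskip\noindent
\emph{(a) $Q\ge6R\Phi^*$.} This is trivial if $R=0$, so let $R>0$. For $r\in[R,2R]$, let $\pi_r$ fix the vertices of $X_r$ and send all other vertices to $o$. Define
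\[
d_r(x,z)=\frac{d(\pi_r(x),\pi_r(z))+R\cdot\mathbf 1[X_r\text{ separates $x$ and $z$}]}{4R}.
\]
The numerator is at most $4R$ if both points are in $X_r$, at most $3R$ if exactly one is, and $0$ otherwise. So $d_r$ is a soft cut on $V$.

We bound its variance from below. Let $U=\{x\in A:p_x\ge R\}$ and $W=A\cap X_R$. By the choice of $R$, we have $\mu(U)\ge2m/3$ and $\mu(W)\ge m/3$. We claim that
\begin{equation}\label{eq:spread}
\sum_{z\in W}\mu(z)\,d_r(x,z)\ge\frac m{16}\qquad\text{for every }x\in U.
\end{equation}
If $x\notin X_r$, this holds because $d_r(x,z)\ge1/4$ for all $z\in W$. Suppose that $x\in X_r$. The triangle inequality gives $0\le q_{xz}\le p_z$, so $d(x,z)=p_x+p_z-2q_{xz}\ge p_x-q_{xz}$. By the constraint in~\eqref{eq:core},
\[
\sum_{z\in W}\mu(z)\,d(x,z)\ge p_x\Big(\frac m3-\frac m{24}\Big)\ge\frac{Rm}4 .
\]
Dividing by $4R$ proves~\eqref{eq:spread}. It follows that $\var_A(d_r)\ge\frac1{2m}\cdot\frac{2m}3\cdot\frac m{16}=\frac m{48}$. By the bound on the defect, $\cost(d_r)\ge m/48-m/100=13m/1200$.

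Next we bound the cost from above, for $r$ uniform in $[R,2R]$. A hyperedge that is not near has $d_r$-diameter $0$. A near hyperedge $e$ is cut by $X_r$ with probability at most $\diam_d(e)/R$. When it is not cut, its $d_r$-diameter is at most $\diam_d(e)/(4R)$. Its $d_r$-diameter is always at most $1$. So its expected $d_r$-diameter is at most $\frac5{4R}\min\{\diam_d(e),R\}$, and the expected value of $\cost(d_r)$ is at most $5Q/(4R)$. Comparing the two bounds gives
\[
Q\ge\frac{13}{1500}Rm\ge6R\cdot\frac m{800}\ge6R\Phi^*.
\]

\noindent
\emph{(b) With $\theta=\min\{3R,1\}$, the value of $d$ is at least $Q+\int_\theta^1\Phi(X_r)\,dr$.} The radii $r\in(\theta,1)$ for which $X_r$ cuts a hyperedge $e$ have measure at most $\diam_d(e)$. If $e$ is near, then all its vertices have $p_x\le2R+\diam_d(e)$. In that case the measure is at most
\[
\max\{\diam_d(e)-R,0\}=\diam_d(e)-\min\{\diam_d(e),R\}.
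\]
Hence $\int_\theta^1\delta(X_r)\,dr\le\cost(d)-Q$. Also $\int_\theta^1\mu(X_r)\,dr\le\sum_x\mu(x)(1-p_x)$. This proves (b).

\medskip
Every $X_r$ with $r\ge\theta$ is admissible, so $\Phi(X_r)\ge\Phi(N)$ for these radii. By (a) and (b), $\Phi^*+\xi\ge2\theta\Phi^*+(1-\theta)\Phi(N)$. Equivalently,
\[
\theta\,\Phi^*+(1-\theta)\big(\Phi(N)-\Phi^*\big)\le\xi .
\]
All values of $\Phi$ are multiples of $1/D$, where $D$ is a common denominator of the numbers $w_e$ and $h\mu(x)$. Also $\Phi^*>0$. If $\Phi(N)>\Phi^*$, the left side is therefore at least $1/D$. Since $\xi<1/D$, Claim (2) follows.
\end{proof}

The condition in Step 3 implies the hypothesis of Lemma~\ref{lem:exact}. So every core is an exact minimizer, whether or not its seed came from a cluster.

\begin{lemma}\label{lem:stable}
Let $N$ be a core with price $h$. Then $\delta(N)\le h\mu(N)/2$. Moreover, every $Z\subseteq V$ with $\mu(N\cap Z)\le\mu(N)/2$ satisfies
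\begin{align}
\delta(N\setminus Z)&\ge\delta(N)+h\,\mu(N\cap Z),\label{eq:st1}\\
\delta(Z\setminus N)&\le\delta(Z)-h\,\mu(N\cap Z).\label{eq:st2}
\end{align}
\end{lemma}
\begin{proof}
Let $A$ be the seed and $m=\mu(A)$. We have $\delta(N)+h\mu(N)\le\frac54hm$ and $\mu(N\cap A)\ge\frac{23}{24}m$. So $\delta(N)\le\frac7{24}hm\le h\mu(N)/2$, and $\mu(N)\le\frac54m$. The set $N\setminus Z$ is admissible because $\frac{23}{24}-\frac58=\frac13$. Thus $\Phi(N\setminus Z)\ge\Phi(N)$, which is~\eqref{eq:st1}. Combining this with~\eqref{eq:posi} gives~\eqref{eq:st2}.
\end{proof}

For a partition $\mathcal P$ of $S$ into blobs and a set $Z\subseteq V$, the \emph{broken mass} is
\[
\br_{\mathcal P}(Z)=\sum_{P\in\mathcal P}\min\{\mu(P\cap Z),\mu(P\setminus Z)\}.
\]

\begin{lemma}\label{lem:blobs}
At all times, the current partition $\mathcal P$ and the current network satisfy $h_0\,\br_{\mathcal P}(Z)\le\delta(Z)$ for all $Z\subseteq V$.
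\end{lemma}
\begin{proof}
Initially the broken mass is $0$. Moving to the next network does not decrease $\delta$. Consider a merge along a core $N$ that turns $\mathcal P$ into $\mathcal P'$. Both sides of the claim are unchanged when $Z$ is complemented, so assume that $\mu(N\cap Z)\le\mu(N)/2$. Let $Z'=Z\setminus N$.

If a blob $P$ is not merged, its term for $Z$ exceeds its term for $Z'$ by at most $\mu(P\cap N\cap Z)$. If $P$ is merged, then $P\cap Z'\subseteq P\setminus N$ has less than half the mass of $P$. So the term of $P$ for $Z'$ is $\mu(P\cap Z')$. The term of the new blob for $Z$ is at most the sum, over the merged blobs, of $\mu(P\cap Z)=\mu(P\cap Z')+\mu(P\cap N\cap Z)$. Adding up,
\[
\br_{\mathcal P'}(Z)\le\br_{\mathcal P}(Z')+\mu(N\cap Z).
\]
By induction and~\eqref{eq:st2}, $h_0\,\br_{\mathcal P'}(Z)\le\delta(Z')+h_0\,\mu(N\cap Z)\le\delta(Z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
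The running time is verified in Appendix~\ref{app:impl}. If $b>10^{-4}\mu(C)$, take $M=\emptyset$. Otherwise let $A$ be the seed from Lemma~\ref{lem:seed} and let $h$ be its price. The set $C$ is admissible, and
\[
\Phi(C)\le b+h\mu(C)\le1.2\,h\mu(C)\le\tfrac54h\mu(A).
\]
By Lemma~\ref{lem:exact}, Step 3 finds a core $N$ with $\Phi(N)\le\Phi(C)$. That is,
\begin{equation}\label{eq:compare}
\delta(N)+h\,\mu(N\setminus C)\le\delta(C)+h\,\mu(C\setminus N).
\end{equation}
Also $\mu(C\setminus N)\le\mu(C\setminus A)+\mu(A)/24\le\mu(C)/2$. So~\eqref{eq:side}, cohesion and~\eqref{eq:compare} give
\begin{equation}\label{eq:miss}
\mu(C\setminus N)\le2\var_C(N)\le2\delta(N)+2b\le4b+2h\,\mu(C\setminus N).
\end{equation}
Hence $\mu(C\setminus N)\le5b$. Let $\mathcal P$ be the partition just before the merge along $N$, and let $M$ be the union of the merged blobs. Then $\mu(M\sd N)=\br_{\mathcal P}(N)\le\delta(N)/h_0$ by Lemma~\ref{lem:blobs}. Using~\eqref{eq:compare} once more,
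\[
\mu(M\sd C)\le\frac{\delta(N)+h\,\mu(N\setminus C)}{h_0}+\mu(C\setminus N)\le\frac{b+5hb}{h_0}+5b\le2015\,b.\qedhere
\]
\end{proof}

\paragraph{Note} Soft cuts are needed only for efficiency. Suppose that cohesion and defect are defined with ordinary cuts, that every nonempty subset of $S$ is a seed, and that $\Phi$ is minimized by exhaustive search. Then $C\cap S$ is a seed for $C$, and the rest of the proof is unchanged. So a tree with the guarantee of Theorem~\ref{thm:general} also exists for ordinary cuts.

\section{The Parameter-Free Setting}\label{sec:free}

We now apply the algorithm to rescaled copies of the similarity function. Assume that $K$ is not identically $0$, since otherwise the trivial hierarchy satisfies the theorem below. Let $w_{\rm tot}$ be the sum of all similarities and let $w_{\min}$ be the smallest positive one. The networks are the weighted graphs $tK$ on $V=S$, where $t$ runs in increasing order through the powers of two in
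\[
\big[\,\mu_{\min}/(2w_{\rm tot}),\ \ 2\mu(S)/w_{\min}\,\big].
\]
Their number is polynomial in the input length. In this section $\delta$ and $\cost$ refer to $K$ itself.

\begin{theorem}\label{thm:main}
For every similarity function $K\ge0$ and all masses $\mu$, Algorithm~\ref{alg:rcl} on these networks outputs in polynomial time a hierarchy $T$ with the following properties.\\
(1) For every nonempty $C\subseteq S$ and every $\eta\in(0,1]$, some $N\in T\cup\{\emptyset\}$ satisfies
\[
\mu(N\sd C)\le2\cdot10^4\,a(C)/\eta\qquad\text{and}\qquad\delta(N)\le(1+\eta)\,\delta(C).
\]
(2) For every node $N\ne S$ and every nonempty $Y\subseteq N$ with $\mu(Y)\le\mu(N)/2$,
\[
w(Y,N\setminus Y)>w(Y,S\setminus N).
\]
\end{theorem}

By Fact~\ref{fact:prune}, for \emph{every} target clustering this one tree has a pruning of error $O(\sum_ia(C_i)/\mu(S))$. By Fact~\ref{fact:lb}, the error bound for $\eta=1$ is optimal up to the constant.

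\subsection{Correctness for an Arbitrary Similarity Function}

When all the networks are multiples of one graph, the cores fit together exactly.

\begin{lemma}\label{lem:laminar}
Every core is a node of $T$. Every node other than $S$ and the singletons is a core.
\end{lemma}
\begin{proof}
A core found in $tK$ with price $h$ minimizes $\delta(X)+\kappa\mu(X)$ over its admissible sets, where $\kappa=h/t$. Lemma~\ref{lem:stable} holds for it with $\kappa$ in place of $h$. The values of $\kappa$ strictly decrease during the run, because $t$ doubles and the prices lie in $(h_0,2h_0]$. Let the core $N_1$ be found before the core $N_2$, so that $\kappa_1>\kappa_2$. There are two cases.
\begin{itemize}
\item Suppose that $\mu(N_1\cap N_2)\le\mu(N_1)/2$. By~\eqref{eq:st2},
\[
\delta(N_2\setminus N_1)\le\delta(N_2)-\kappa_1\mu(N_1\cap N_2).
\]
In particular $\mu(N_1\cap N_2)\le\delta(N_2)/\kappa_2\le\mu(N_2)/2$. So~\eqref{eq:st1} applies to $N_2$ and gives $\delta(N_2\setminus N_1)\ge\delta(N_2)$. Hence $N_1\cap N_2=\emptyset$.
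\item Suppose that $\mu(N_1\setminus N_2)\le\mu(N_1)/2$. By~\eqref{eq:st2} with $Z=S\setminus N_2$,
\[
\delta(N_1\cup N_2)\le\delta(N_2)-\kappa_1\mu(N_1\setminus N_2).
\]
The set $N_1\cup N_2$ is admissible for the seed of $N_2$, so $\delta(N_1\cup N_2)\ge\delta(N_2)-\kappa_2\mu(N_1\setminus N_2)$. Hence $N_1\subseteq N_2$.
\end{itemize}
By induction, every blob present when a core $N$ is found is a singleton or an earlier core. It is therefore contained in $N$ or disjoint from $N$, and the merge produces exactly $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Claim (2) is vacuous for singletons. For cores it follows from~\eqref{eq:st1}, since $\delta(N\setminus Y)-\delta(N)=w(Y,N\setminus Y)-w(Y,S\setminus N)$. Claim (1) is trivial for singletons, so let $|C|\ge2$.

Suppose first that $\delta(C)=0$. Then $C$ is a union of connected components of the graph of positive similarities. Let $N$ be the heaviest of them. The soft cut that is $1$ between components and $0$ inside them has cost $0$. Its variance on $C$ is at least $\mu(C\setminus N)/2$, so $\mu(C\setminus N)\le2a(C)$. Every soft cut satisfies $\diam_d(N)\le\cost(d)/w_{\min}$, by the triangle inequality along a path. The last network has $t\ge\mu(S)/w_{\min}$, so $N$ is $0$-cohesive in it. By Theorem~\ref{thm:general}, $N$ is a node.

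Now let $\delta(C)>0$, and write $a=a(C)$. Scaling down a soft cut whose cost exceeds $\delta(C)$ shows that
\begin{equation}\label{eq:scale}
\var_C(d)\le a\cdot\max\{1,\ \cost(d)/\delta(C)\}\qquad\text{for every soft cut $d$.}
\end{equation}
Take the cut around a lightest point of $C$ and scale it by $\delta(C)/w_{\rm tot}$. This shows that $a\ge\mu_{\min}\delta(C)/(2w_{\rm tot})$. Let $t$ be the power of two for which $b=t\,\delta(C)$ lies in $[a/\eta,\,2a/\eta)$. Then $t\ge\mu_{\min}/(2w_{\rm tot})$.

If $b>10^{-4}\mu(C)$, take $N=\emptyset$. Otherwise $t\le\mu(S)/w_{\min}$, so $tK$ is one of the networks. By~\eqref{eq:scale}, $C$ is $b$-cohesive in it. Let $N$ be the core from the proof of Theorem~\ref{thm:general}. By the proof of Lemma~\ref{lem:laminar} it equals the node $M$ obtained there, so $\mu(N\sd C)\le2015\,b\le4030\,a/\eta$.

Since $\mu(C\setminus N)\le5b$, inequality~\eqref{eq:compare} gives $\delta(N)\le2\delta(C)$. Then~\eqref{eq:scale} and the first inequality of~\eqref{eq:miss} give $\mu(C\setminus N)\le4a\le4\eta b$. Using~\eqref{eq:compare} again, $t\,\delta(N)\le b+4h\eta b\le(1+\eta)\,t\,\delta(C)$.
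\end{proof}

\subsection{Exact Minimum Balanced Cuts}

Call a cut \emph{balanced} if both sides have mass at least $\mu(S)/3$. Finding a balanced cut of minimum weight is NP-hard in general. Let $\lambda_3$ be the third smallest eigenvalue of the Laplacian of $K$ relative to the inner product given by $\mu$. This is the ordinary Laplacian for unit masses, and the normalized Laplacian when the masses are the degrees.

\begin{theorem}\label{thm:cut}
Suppose that $S$ has a partition into $C_1$ and $C_2$, each of mass at least $\frac25\mu(S)$, such that $a(C_i)\le10^{-6}\mu(S)$ for $i=1,2$. Then a minimum balanced cut can be computed exactly in polynomial time. The condition on the ambiguities holds whenever $\delta(C_1)<10^{-7}\lambda_3\,\mu(S)$.
\end{theorem}
\begin{proof}
For every two disjoint nodes of $T$ of mass at least $\mu(S)/3$, compute a minimum cut that separates one from the other. All these cuts are balanced. We return the best of them.

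By Theorem~\ref{thm:main} there are nodes $N_1,N_2$ with $\mu(N_i\sd C_i)\le0.02\mu(S)$. Each has mass at least $0.38\mu(S)$ inside its own cluster. So they cannot be nested, and they are disjoint.

Let $Z$ be a minimum balanced cut. Since $\delta(Z)\le\delta(C_i)$, inequality~\eqref{eq:side} shows that $Z$ splits mass at most $2a(C_i)$ off $C_i$. As $Z$ is balanced, we may assume after complementing that $\mu(Z\sd C_1)\le4\cdot10^{-6}\mu(S)$. Then $N_1\setminus Z$ has less than half the mass of $N_1$, and $N_2\cap Z$ has less than half the mass of $N_2$.

Move these two sets across the cut, one after the other. Moving $Y\subseteq N_i$ to the side of $N_i\setminus Y$ removes $w(Y,N_i\setminus Y)$ from the cut and adds at most $w(Y,S\setminus N_i)$. By Theorem~\ref{thm:main}(2), the weight does not increase. So some cut separating $N_1$ from $N_2$ has weight at most $\delta(Z)$, and the returned cut is optimal.

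For the last claim, let $f\ne0$ be supported on $C_i$ with weighted mean $0$. Consider the three orthogonal functions $\mathbf 1$, $\mathbf 1_{C_1}/\mu(C_1)-\mathbf 1_{C_2}/\mu(C_2)$ and $f$. The sum of their Rayleigh quotients is the trace of the Laplacian form on their span, which is at least $\lambda_3$. The first quotient is $0$. The second is $\delta(C_1)(1/\mu(C_1)+1/\mu(C_2))\le\lambda_3/2$. So the quotient of $f$ is at least $\lambda_3/2$. Apply this to each coordinate of $(u_x-\bar u_{C_i})\mathbf 1_{C_i}(x)$, and recall that $\|u_x-\bar u_{C_i}\|^2\le1$. We get
\[
\tfrac12\lambda_3\var_{C_i}(d)\le\cost(d)+\delta(C_i).
\]
Hence $a(C_i)\le4\delta(C_i)/\lambda_3\le10^{-6}\mu(S)$.
\end{proof}

\section{Noisy Stability Properties}\label{sec:stab}

In this section all masses are $1$. Properties~\ref{prop:max} and~\ref{prop:avg} concern ordinary cuts. To pass to soft cuts we use the following result of \citet{ARV09}, on which their sparsest cut algorithm rests. There is an integer $\beta=O(\sqrt{\log n})$ such that for every soft cut $d$ on a set $C$ of at most $n$ points, some nonempty $J\subseteq C$ satisfies
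\[
\sum_{x,y\in C}|d(x,J)-d(y,J)|\ge\frac1\beta\sum_{x,y\in C}d(x,y).
\]

\begin{fact}\label{fact:arv}
For every network, every nonempty $C\subseteq S$ and every soft cut $d$ on $V$, there is a random set $Y\subseteq V$ with $\mathbf E[\delta(Y)]\le\cost(d)$ and $\mathbf E[\var_C(Y)]\ge\var_C(d)/\beta$.
\end{fact}
\begin{proof}
Let $Y=\{x\in V:d(x,J)\le r\}$ for $r$ uniform in $[0,1]$. It cuts a hyperedge $e$ with probability at most $\diam_d(e)$. It separates $x$ from $y$ with probability $|d(x,J)-d(y,J)|$.
\end{proof}

\subsection{Correctness under Noisy Max Stability}

We build networks in which a bad point can be cut out at a fixed price, however many links it has. Let $V$ consist of $S$ and one extra vertex $v_{xy}$ for each pair $\{x,y\}$. For a threshold $\tau$, the network $H_\tau$ has one hyperedge
\[
e_x=\{x\}\cup\{v_{xy}:K(x,y)\ge\tau\}
\]
of weight $\beta/\rho$ for each $x\in S$. As $\tau$ decreases the hyperedges grow. So we get an increasing sequence of $O(n^2)$ distinct networks.

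\begin{theorem}\label{thm:max}
Given $\rho\in(0,1]$, Algorithm~\ref{alg:rcl} on these networks outputs a hierarchy $T$ with the following property. For every $\nu\ge0$ and every set $C$ satisfying $(\rho,\nu)$-max stability, some $M\in T\cup\{\emptyset\}$ has
\[
|M\sd C|=O\big(\nu|C|\sqrt{\log n}/\rho\big).
\]
Suppose that the links inside $G=C\setminus B$ can be given nonnegative weights with total at most $1$ at each point and spectral gap at least $\rho$. Then the networks with hyperedge weights $1/\rho$ give error $O(\nu|C|/\rho)$.
\end{theorem}
\begin{proof}
Let $\tau$, $B$ and $G$ be as in Property~\ref{prop:max}. If $G=\emptyset$, take $M=\emptyset$. Otherwise let $G'$ consist of $G$ and all $v_{xy}$ with $x\in G$. In $H_\tau$, the hyperedge $e_x$ is contained in $G'$ if $x\in G$. It is disjoint from $G'$ if $x\notin G\cup B$. So $\delta(G')\le\beta|B|/\rho$.

If a set $Y\subseteq V$ separates the ends of a link $\{x,y\}$, then it cuts $e_x$ or $e_y$, because both contain $v_{xy}$. Disjoint links give distinct hyperedges. Hence
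\[
\delta(Y)\ge\beta\min\{|G\cap Y|,|G\setminus Y|\}\ge\beta\var_G(Y).
\]
By Fact~\ref{fact:arv}, $\var_{G'}(d)=\var_G(d)\le\cost(d)$ for every soft cut. So $G'$ is $(\beta|B|/\rho)$-cohesive in $H_\tau$. Theorem~\ref{thm:general} gives $M$ with $|M\sd C|\le10^4\beta|B|/\rho+|B|$.

For the second claim, every link has $d(x,y)\le\diam_d(e_x)+\diam_d(e_y)$. Summing this with the given weights yields $\rho\var_G(d)\le\sum_x\diam_d(e_x)$. So the same argument works with $\beta$ replaced by $1$.
\end{proof}

The algorithm needs neither $\nu$ nor the thresholds. By Fact~\ref{fact:rho}, it does need $\rho$. For $\rho=1/n$ it recovers every noise-free max stable cluster exactly. If all target clusters satisfy $(\rho,\nu)$-max stability, Fact~\ref{fact:prune} gives a pruning of error $O(\nu\sqrt{\log n}/\rho)$.

\paragraph{Note} The good neighborhood setting becomes the case $\rho=1$ after a change of similarity. \citet{BLG14} build graphs $F_t$ that join points sharing most of their $t$ nearest neighbors. Give each pair similarity $1/t$, where $t$ is the first value at which it is joined. The proof of their Lemma~1 shows that at threshold $1/|C_i|$ the good points of $C_i$ form a clique with no links to other good points. Property~\ref{prop:max} replaces this clique by any expander. For cliques their error bound is sharper than ours.

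\subsection{Correctness under Noisy Average Stability}

\begin{theorem}\label{thm:avg}
Let $T$ be the hierarchy of Theorem~\ref{thm:main}. For every $\nu>0$ and every set $C$ satisfying $\nu$-average stability, some $N\in T\cup\{\emptyset\}$ has $|N\sd C|=O(\nu|C|\sqrt{\log n})$.
\end{theorem}
\begin{proof}
It suffices to show that $a(C)\le2\beta\nu|C|$. Let $\cost(d)\le\delta(C)$, and take the random set $Y$ from Fact~\ref{fact:arv}. Outcomes in which one side of $C$ has at most $\nu|C|$ points contribute at most $\nu|C|$ to $\mathbf E[\var_C(Y)]$. In every other outcome, Property~\ref{prop:avg} gives
\[
\delta(Y)\ge|C|\,\var_C(Y)\,\bar K(C\cap Y,C\setminus Y)>\frac{\var_C(Y)\,\delta(C)}{\nu|C|}.
\]
We have $\mathbf E[\delta(Y)]\le\delta(C)$. So these outcomes have probability $0$ if $\delta(C)=0$, and otherwise they contribute at most $\nu|C|$. Thus $\var_C(d)\le2\beta\nu|C|$.
\end{proof}

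\section{Discussion}\label{sec:dis}

We have shown that every similarity function has one hierarchy that contains each of its clusters, up to an error proportional to the ambiguity of that cluster. This hierarchy can be built bottom-up in polynomial time without parameters. The errors of different levels do not accumulate because each merge solves a cut problem exactly.

Our contribution is theoretical. The constants are large and we have not tried to optimize them, and the algorithm solves many semidefinite programs. It would be valuable to obtain the same tree from flow or eigenvector computations.

Three further questions remain open. First, for properties stated with ordinary cuts our efficient algorithm loses a factor $\sqrt{\log n}$, which exhaustive search avoids. We do not know whether this loss is necessary in polynomial time. Second, in Theorem~\ref{thm:max} a bad point is charged once for each cluster that it touches. One may hope to charge it only once in the error of a pruning. Third, Theorem~\ref{thm:avg} needs a margin, so it answers the question of \citet{BLG14} on average stability only in part.

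\appendix

\section{Implementation Details of Algorithm~\ref{alg:rcl}}\label{app:impl}

Each network yields $O(n\log(2\mu(S)/\mu_{\min}))$ seeds. If $k$ of them are kept, we use the prices $h_0(1+i/k)$ for $i=1,\dots,k$. So there are polynomially many programs, and their data has polynomial bit length. Step 3 compares at most $|V|$ distinct sets. The proofs require $\xi\le10^{-4}\mu_{\min}$, and for~\eqref{eq:core} also $\xi<1/D$, with $D$ as in the proof of Lemma~\ref{lem:exact}. Thus $\log(1/\xi)$ is polynomial in the input length.

Each program minimizes a convex piecewise linear function, or maximizes a concave one, over a bounded set defined by linear and semidefinite constraints. Suppose that we know a ball inside the feasible set whose center and radius have polynomial bit length. Then the ellipsoid method finds an exactly feasible rational solution within $\xi$ of the optimum, in time polynomial in the input length and $\log(1/\xi)$ \citep{GLS88}. The following points are centers of such balls, for a sufficiently small $\epsilon>0$ of polynomial bit length.
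\begin{itemize}
\item For~\eqref{eq:seed}, let $d(x,y)=1-\epsilon$ for all $x\ne y$. The size constraints are strict because they are imposed only when $\mu(x)<s$.
\item For the defect, let $d(x,y)=1/2$ for all $x\ne y$.
\item For~\eqref{eq:core}, first identify with $o$ every $x\in A$ that has $\mu(x)\ge\mu(A)/24$. Under the hypothesis of Lemma~\ref{lem:exact}, Claim (1) shows that these points belong to every minimizer, so the proof of Claim (2) is unaffected. For the remaining vertices let $p_x=1/3$, and let $q_{xz}=\epsilon$ for $x\ne z$.
\end{itemize}

\end{document}
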